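\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Collapse for the Landau equation with surrogate coefficients]{Collapse without condensation for the Fokker--Planck--Landau equation with mismatched surrogate coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fokker--Planck--Landau equation, operator surrogate, self-similar blow-up, anomalous exponent}

\begin{document}

\begin{abstract}
The opPINN method learns the diffusion matrix and the friction vector of the Fokker--Planck--Landau equation separately. We study the simplest mismatch that this allows: the Coulomb equation with its diffusion matrix multiplied by $1-\eps$. Mass and momentum are still conserved, but no nonzero rapidly decaying classical solution is global. For every $\eps\in(0,1)$ we construct a smooth, exactly self-similar solution which blows up with final state $c|v|^{-3+\delta}$. The exponent $\delta$ is positive but vanishes to all orders as $\eps\to0$:
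\[
\delta=\frac{\sqrt3}{\pi}\,L\,e^{-3L/10}\big(1+O(\eps^{1/3})\big),\qquad L=(36\pi)^{1/3}\eps^{-2/3}.
\]
We also prove that no radial solution concentrates much more strongly. The bound $\int_{|v|<r}f\,dv\le Cr^\sigma$ propagates up to the final time for $\sigma=\exp(-(\frac32+o(1))\eps^{-2/3})$. In particular, radial solutions never form a Dirac mass.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation and main results}
The collision operator of the Fokker--Planck--Landau (FPL) equation is $\nabla\cdot(D(f)\nabla f-F(f)f)$, where the matrix $D(f)$ and the vector $F(f)$ are convolutions of $f$. In the opPINN method of Lee, Jang and Hwang \cite{LJH}, two networks $D^{nn}$ and $F^{nn}$ are trained to reproduce these coefficients, each with its own relative error as the loss. A third network then solves the equation with the learned coefficients. The relative errors reported there, in two dimensions, are a little below one percent.

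The exact coefficients satisfy $F=\nabla\cdot D$. The conservation of energy and the $H$-theorem depend on this identity, and separate training does not enforce it. The error analysis in \cite{LJH} concerns a fixed time interval. We ask instead about the surrogate equation as an evolution in its own right. The exact equation does not blow up \cite{GS}. \emph{Can an arbitrarily small mismatch between $D$ and $F$ create a singularity, and if so, how strong is it?}

We answer this for Coulomb interactions and the pair
\begin{equation}\label{pair}
D^{nn}=(1-\eps)D,\qquad F^{nn}=F,\qquad 0<\eps<1.
\end{equation}
Its relative errors are $\eps$ and $0$ on every input, so no enlargement of the training set would reject it at tolerance $\eps$. A short computation shows that the gas cools and that every rapidly decaying solution breaks down within a time $O(1/\eps)$ (Proposition \ref{prop:life}). For small $\eps$ the collisions are much faster than the cooling. An expansion in $\eps$ therefore suggests a nearly Maxwellian distribution that shrinks to a Dirac mass. This prediction is wrong, because of an effect that is smaller than every power of $\eps$. Our main results are the following.

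\begin{itemize}
\item For every $\eps\in(0,1)$ there is a smooth, positive, exactly self-similar solution that blows up in finite time. Its final state is $c|v|^{-3+\delta}$ with $0<\delta<1$ (Theorem \ref{thm:exist}). The proof is not perturbative.

\item As $\eps\to0$ the profile tends to a Maxwellian, and $\delta$ is exponentially small in $\eps^{-2/3}$. We determine both the exponential rate and the prefactor (Theorem \ref{thm:asym}).

\item Every radial solution obeys a scale-invariant bound $Cr^\sigma$ on the mass of the ball of radius $r$, without any smallness or monotonicity assumption (Theorem \ref{thm:morrey}). The best exponent $\sigma_*$ in such a bound satisfies
\[
1.45\le \eps^{2/3}\log(1/\sigma_*)\le 1.5+o(1)
\]
for small $\eps$ (Corollary \ref{cor}).
\end{itemize}

\subsection{The FPL equation and its surrogate}
We work on $\R^3$ with the Coulomb kernel
\[
\Phi(z)=\frac1{8\pi|z|}\Big(I_3-\frac{z\otimes z}{|z|^2}\Big).
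\]
The coefficients are $D(f)=\Phi*f$ and $F(f)=(\nabla\cdot\Phi)*f$. With $a(f)=(4\pi|\cdot|)^{-1}*f$, they satisfy
\begin{equation}\label{coef}
\operatorname{tr}D(f)=a(f),\qquad F(f)=\nabla\cdot D(f)=\nabla a(f).
\end{equation}
Throughout, $\theta=1-\eps$. The surrogate equation for \eqref{pair} is
\begin{equation}\label{eq}
\partial_tf=\nabla\cdot\big(\theta D(f)\nabla f-F(f)f\big).
\end{equation}
Any pair $(c_1D,c_2F)$ with $0<c_1<c_2$ reduces to this one by a change of the time unit. If $f$ is a solution, then so is $k_1f(k_1t,k_2v)$ for all $k_1,k_2>0$.

A \emph{classical solution} on $[0,T)$ is a nonnegative $f\in C^{1,2}([0,T)\times\R^3)$ satisfying \eqref{eq}, such that $\|f(t)\|_{L^\infty}$ and $\int f(t,v)(1+|v|)^{-1}dv$ are bounded on compact time intervals. Proposition \ref{prop:life} and Theorem \ref{thm:morrey} are a priori statements about such solutions. As in \cite{LJH}, we do not develop the local Cauchy theory.

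\subsection{Physical quantities and the lifespan}
Call a classical solution \emph{rapidly decaying} if $(1+|v|)^6f$ is bounded on compact time intervals. Its density, mean velocity and temperature are
\[
\rho=\int f\,dv,\qquad \bar v=\frac1\rho\int vf\,dv,\qquad \mathcal T=\frac1{3\rho}\int|v-\bar v|^2f\,dv .
\]
The following is the usual virial argument for aggregation equations. It needs no symmetry.

\begin{proposition}\label{prop:life}
Let $f\not\equiv0$ be a rapidly decaying classical solution on $[0,T)$. Then $\rho$ and $\bar v$ are constant, and
\[
T\le\frac{8\sqrt6\,\pi\,\mathcal T(0)^{3/2}}{\eps\rho}.
\]
\end{proposition}

\begin{proof}
For $\varphi\in C_c^\infty$, \eqref{coef} gives
\[
\frac d{dt}\int\varphi f=\int\big(\theta D(f):\nabla^2\varphi+(1+\theta)F(f)\cdot\nabla\varphi\big)f .
\]
The coefficients are bounded, so this extends to $\varphi=1,v,|v|^2$. Symmetrization gives $\int F(f)f=0$ and $\int v\cdot F(f)f=-\frac12\int a(f)f$. Hence $\rho$ and $\bar v$ are constant, and by Jensen's inequality
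\[
3\rho\,\mathcal T'=-\frac{\eps}{4\pi}\iint\frac{f(v)f(v_*)}{|v-v_*|}\,dv\,dv_*\le-\frac{\eps\rho^2}{4\pi\sqrt{6\mathcal T}} .
\]
Thus $(\mathcal T^{3/2})'\le-\eps\rho/(8\sqrt6\,\pi)$, while $\mathcal T>0$.
\end{proof}

\subsection{Related works}
Guillen and Silvestre \cite{GS} proved global regularity for $\eps=0$. Before that, Bedrossian, Gualdani and Snelson \cite{BGS} had excluded self-similar blow-up with sufficiently decaying profiles. Gualdani and Guillen \cite{GG} studied radial solutions through a comparison principle for the mass of a ball, and we borrow this tool. Singular solutions of the inhomogeneous equation are constructed in \cite{BCG,CGN}. Error bounds on finite time intervals for other learned Landau solvers appear in \cite{Ilin,KSKL}.

The closest rigorous work is that of Chen \cite{Chen}. He multiplies the reaction term of the nondivergence form by a constant slightly larger than one, and obtains nearly self-similar blow-up from suitable data near a Maxwellian. His equation does not conserve mass, so it is not of the form used in \cite{LJH}. Its scaling exponents are determined to leading order by moments of the Maxwellian. For \eqref{eq} the corresponding computation gives $\delta=0$, and so does not decide whether a Dirac mass forms. Cooling in finite time is also known for some inelastic Boltzmann models \cite{MMR,Rey}. Equation \eqref{eq} is a Landau equation with an added Newtonian attraction, and so it is related to the Keller--Segel system. In three dimensions that system has self-similar blow-up \cite{BCKSV}, but it also has radial solutions that do form a Dirac mass \cite{HMV}.

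The mechanism behind our exponent is known in plasma physics: fast particles collide too rarely to follow a cooling bulk. Helander, Smith, F\"ul\"op and Eriksson \cite{HSFE} treated a slow, prescribed cooling by formal asymptotics and found a self-similar state with a $|v|^{-3}$ tail. Here the cooling is produced by the nonlinear equation itself, and the loss of particles to the tail changes the similarity exponent. The last step in our computation of $\delta$ is Kramers' evaluation of an escape rate \cite{Kramers}. An exponent selected by a nonlinear eigenvalue problem also occurs in the core collapse of star clusters \cite{LBE}. We know of no earlier construction of exact self-similar blow-up for a mass-conserving perturbation of the homogeneous Landau--Coulomb equation, and of no earlier form of Theorem \ref{thm:morrey}.

\subsection{Outline of the paper}
Section \ref{sec:method} reduces the problem to radial quantities and sets up the profile equation. Section \ref{sec:ss} constructs the self-similar solutions and states their asymptotics. Section \ref{sec:morrey} concerns general radial solutions, and Section \ref{sec:concl} lists what remains open. Two longer proofs are given in the appendices.

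\section{Methodology: radial reduction and shooting}\label{sec:method}

\subsection{Step 1: The mass function}
For a radial function $f(r)$, $r=|v|$, put
\begin{equation}\label{mEBA}
m=\int_0^rs^2f\,ds,\quad E=\int_0^rs^4f\,ds,\quad B=\int_r^\infty sf\,ds,\quad A=\frac13\Big(\frac E{r^3}+B\Big).
\end{equation}
Then $(r^3A)'=r^2B$ and $A'=-E/r^4$. By Newton's theorem, $a(f)=m/r+B$ and the radial component of $F(f)$ is $-m/r^2$. By \eqref{coef}, the radial eigenvalue $\tilde A$ of $D(f)$ satisfies $\tilde A'+(3\tilde A-a)/r=a'$. This says $(r^3\tilde A)'=r^2B$, so $\tilde A=A$. For radial functions, \eqref{eq} is therefore equivalent to
\begin{equation}\label{meq}
\partial_tm=\theta r^2A\,\partial_rf+mf .
\end{equation}
Define
\[
S=r^3Af-mB,\qquad I=\int_0^rs\,mf\,ds .
\]
Since $S'=r(r^2Af'+mf)$, we have the local energy identity
\begin{equation}\label{energy}
\int_0^rs\,\big(\theta s^2Af'+mf\big)\,ds=\theta S(r)+\eps I(r).
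\end{equation}

\subsection{Step 2: The profile equation}
Let $\alpha=3-\delta$ and $\lambda>0$. By \eqref{meq}, the function
\begin{equation}\label{ansatz}
f(t,v)=\frac1{\alpha\lambda(T-t)}\,G\Big(\frac{|v|}{(T-t)^{1/\alpha}}\Big)
\end{equation}
solves \eqref{eq} if and only if
\begin{equation}\label{profile}
\theta r^2AG'+mG=\lambda(r^3G-\delta m).
\end{equation}
Whenever we discuss profiles, $m,E,B,A,S,I$ are formed from $G$. The two scalings allow the normalization $G(0)=B(0)=1$. Identity \eqref{energy} becomes
\begin{equation}\label{energyG}
\theta S(r)+\eps I(r)=\lambda\int_0^rs\,(s^3G-\delta m)\,ds .
\end{equation}

\subsubsection{The initial value problem}
We now \emph{define} $B=1-\int_0^rsG\,ds$, and will recover the condition $B(\infty)=0$ afterwards. We allow $0<\theta\le1$, $0\le\delta\le1$ and $\lambda\ge0$. Put $\mu=m/r^3=\int_0^1y^2G(yr)\,dy$. Then \eqref{profile} reads
\begin{equation}\label{ivp}
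\frac{G'}r=\frac{(\lambda-\mu)G-\lambda\delta\mu}{\theta A},\qquad \frac{A'}r=-\int_0^1y^4G(yr)\,dy,
\end{equation}
with $G(0)=1$ and $A(0)=\frac13$. In the variable $r^2$ this is a regular Volterra system. Picard iteration gives a unique solution, which is smooth in $r^2$ and continues as long as $G$ and $1/A$ stay bounded. On compact intervals the solution and its derivatives depend continuously on $(\theta,\lambda,\delta)$.

With $\tau=\alpha\lambda$ we have $G=1-(1-\tau)r^2/(2\theta)+O(r^4)$. Two solutions are explicit:
\begin{equation}\label{explicit}
G\equiv1\quad\text{if }\tau=1,\qquad\quad G=e^{-r^2/2}\quad\text{if }\theta=1,\ \lambda=0 .
\end{equation}
If $\lambda\delta=0$, the first equation in \eqref{ivp} has the form $G'=c(r)G$, so $G$ cannot vanish.

\subsubsection{Scale-invariant variables}
A dot denotes $r\,d/dr$. As long as $G$ and $A$ are positive, set
\[
w=\frac{\dot m}m=\frac{r^3G}m,\qquad b=\frac{rB}m,\qquad q=\frac E{r^2m}\in(0,1),
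\]
and
\[
P=\frac m{\theta rA}=\frac3{\theta(b+q)},\qquad h=-\frac{\dot A}A=\frac{3q}{b+q},\qquad x=\frac{\lambda r^2}{\theta A}=\frac{\lambda P}\mu .
\]
Then $\dot P=(w-1+h)P$, $\dot x=(2+h)x$, and
\begin{equation}\label{system}
\dot w=w(3-w-P)+x(w-\delta),\qquad \dot b=b(1-w)-w,\qquad \dot q=w-(2+w)q .
\end{equation}
The construction rests on the quantity
\begin{equation}\label{Z}
Z=P-2-h=\frac{3/\theta-2b-5q}{b+q}.
\end{equation}
In terms of $Z$, the first equation in \eqref{system} is
\begin{equation}\label{first}
x(w-\delta)=\dot w+w\big(Z+\dot P/P\big).
\end{equation}
Differentiating the first equation in \eqref{system} gives
\[
\ddot w=(3-2w-P+x)\dot w-wP(w-1+h)+(2+h)\,x(w-\delta).
\]
We substitute $x(w-\delta)=\dot w-w(3-w-P)$ and obtain
\begin{equation}\label{second}
\ddot w=(3-2w-Z+x)\,\dot w+w(3-w)Z .
\end{equation}
Near the origin,
\begin{equation}\label{origin}
w=3-\frac{3(1-\tau)}{5\theta}r^2+O(r^4),\qquad b=\frac3{r^2}+O(1),
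\end{equation}
and these expansions may be differentiated.

\begin{definition}
A solution of \eqref{ivp} is \emph{admissible} on $(0,R)$ if $G>0$ and
\begin{equation}\label{adm}
\dot w<0,\qquad w>\delta,\qquad \dot b<0,\qquad b>0
\end{equation}
there. A \emph{monotone profile} is a solution with $\theta<1$ that is admissible on $(0,\infty)$.
\end{definition}

By \eqref{explicit} and \eqref{origin}, a solution is admissible near the origin exactly when $\tau<1$. An admissible $G$ is decreasing, because $\dot G/G=\dot w/w+w-3<0$.

\begin{lemma}\label{lem:Z}
Let $0<\theta\le1$ and $\tau<1$. Suppose that $G>0$, $\dot w\le0$, $\dot b\le0$ and $b\ge0$ on $(0,R]$.
\begin{enumerate}
\item[(i)] On $(0,R]$ we have $\dot q<0$ and $\dot P>0$. If $Z(R)\le0$, then $\dot w<0$ on $(0,R]$.
\item[(ii)] If the hypothesis holds for every $R$, then $w$ tends to a limit $w_\infty<1$, and
\[
b\downarrow\frac{w_\infty}{1-w_\infty},\qquad q\downarrow\frac{w_\infty}{2+w_\infty}.
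\]
Moreover, $Z$ is positive and increasing for large $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{system}, $r\frac d{dr}(r^2m\,\dot q)=r^2m(1-q)\dot w$. The right side is nonpositive, and it is negative near $0$. Hence $\dot q<0$ and $\dot P>0$. The numerator in \eqref{Z} is then increasing. If $Z(R)\le0$, it follows that $Z\le0$ on $(0,R]$. Since $0<w\le3$, \eqref{second} gives
\begin{equation}\label{ineq}
\ddot w\le(3-2w-Z+x)\,\dot w .
\end{equation}
By Gronwall's inequality, $\dot w$ stays negative.

(ii) If $w\ge1$ everywhere, then $\dot b\le-1$, which contradicts $b\ge0$. So $w_\infty<1$, and the limits of $b$ and $q$ follow from \eqref{system}. Suppose that $Z\le0$ everywhere. Then $\dot w<0$ everywhere, and \eqref{ineq} gives $\ddot w\le\dot w<0$ once $w<1$. This forces $w\to-\infty$, which is impossible. So $Z$ is positive somewhere. From there on it increases, by \eqref{Z}.
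\end{proof}

\begin{lemma}\label{lem:tail}
A monotone profile has $\lambda>0$, $0<\delta<1$ and $B(\infty)=0$. It satisfies $G(r)\sim c\,r^{-3+\delta}$ as $r\to\infty$ for some $c>0$, and $S(r)<0$ for large $r$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:Z}, $\delta\le w_\infty<1$. Hence $m/r\to0$. This gives $B=bm/r\to0$ and $\mu=O(r^{-2})$. Note also that
\begin{equation}\label{Sform}
S=\frac{m^2}r\Big(\frac{w(b+q)}3-b\Big).
\end{equation}
Suppose that $\lambda=0$. Then $x=0$, so \eqref{first} gives $\dot w\le-Zw$, and $w_\infty=0$. Consequently $m=O(r^{1/4})$ and $S\to0$. This contradicts \eqref{energyG}, because $\eps>0$. So $\lambda>0$.

From $\dot w<0$ and \eqref{system} we get $x(w-\delta)<wP$, that is,
\[
0<w-\delta<w\mu/\lambda .
\]
If $\delta=0$, this gives $\mu>\lambda$ for all $r$, which is false. So $\delta>0$ and $w=\delta+O(r^{-2})$. Thus $m/r^\delta$ has a positive limit, and so does $r^{3-\delta}G=wm/r^\delta$. Finally, the limits of $b$ and $q$ satisfy $0<q_\infty<b_\infty$. The bracket in \eqref{Sform} therefore has a negative limit.
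\end{proof}

\section{On self-similar collapse}\label{sec:ss}

Our first theorem covers the whole range of the mismatch.

\begin{theorem}[Existence of self-similar collapse]\label{thm:exist}
For every $\eps\in(0,1)$ there is a monotone profile. The function \eqref{ansatz} is then a smooth, positive, radially decreasing classical solution of \eqref{eq} for $t<T$. It satisfies
\[
\|f(t)\|_{L^\infty}=\frac1{\alpha\lambda(T-t)},\qquad \lim_{t\uparrow T}f(t,v)=c\,|v|^{-3+\delta}\quad(v\ne0),
\]
with $c>0$ and $0<\delta<1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tail}, only the first assertion needs proof. We use a two-parameter shooting argument based on Wa\.zewski's principle \cite{Waz}. Fix $\theta<1$, and suppose that no $(\tau,\delta)\in[0,1)\times[0,1]$ gives a monotone profile. Then each solution has a maximal interval of admissibility $(0,R)$, with $R=R(\tau,\delta)<\infty$.

On that interval $0<G\le1$ and $A\ge E/(3r^3)$, so the solution extends beyond $R$. Also $G(R)>0$: for $\delta>0$ this follows from $w\ge\delta$, and for $\delta=0$ the function $G$ cannot vanish. Hence at least one inequality in \eqref{adm} becomes an equality at $R$.

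\smallskip
\emph{The exit is transversal.} The following statements hold at $r=R$.
\begin{enumerate}
\item[(a)] If $\dot w=0$, then $Z>0$ by Lemma \ref{lem:Z}(i). So $\ddot w>0$ by \eqref{second}. Moreover, \eqref{first} gives $x(w-\delta)>0$, so that $w>\delta$ and $\lambda>0$.
\item[(b)] If $w=\delta$, then $\dot w<0$, by (a).
\item[(c)] If $b=0$, then $\dot b=-w<0$.
\item[(d)] If $\dot b=0$ and $\dot w<0$, then $\ddot b=-(1+b)\dot w>0$.
\end{enumerate}
In every case, one of the inequalities \eqref{adm} is strictly reversed immediately after $R$. So $R(\tau,\delta)$ is upper semicontinuous. It is lower semicontinuous because the inequalities are strict before $R$ and \eqref{origin} is locally uniform in the parameters. Define
\[
X=\frac{w-\delta+\dot w}{w-\delta-\dot w}\bigg|_{r=R},\qquad Y=\frac{b+\dot b}{b-\dot b}\bigg|_{r=R}.
\]
The denominators are positive by (b) and (c). Thus $\Psi=(X,Y)$ is a continuous map from $[0,1)\times[0,1]$ into the boundary $\Sigma$ of the square $[-1,1]^2$. The sides $X=1$, $X=-1$, $Y=1$, $Y=-1$ correspond to $\dot w=0$, $w=\delta$, $\dot b=0$, $b=0$, respectively.

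\smallskip
\emph{The boundary of the parameter rectangle.}
\begin{itemize}
\item If $\delta=0$, then $w(R)>0$, so $X\ne-1$.
\item If $\delta=1$, then $w\ge1$ and $\dot b\le-1$, so $Y\ne1$.
\item If $\tau=0$, then $X\ne1$ by (a). Also $S(R)<0$ by \eqref{energyG}, so $B(R)>0$ and $Y\ne-1$.
\item For $\tau=1$ we have $w\equiv3$, $B=1-r^2/2$ and $A=\frac13-r^2/10$. Thus $A>0$ on $[0,\frac32]$ and $B(\frac32)<0$. Fix $\tau_1<1$ close to $1$. For $\tau=\tau_1$ and all $\delta$, we then have $R<\frac32$ and $w(R)>2$, so $X\neq-1$.
\end{itemize}

Consider $\Psi$ on the boundary of $[0,\tau_1]\times[0,1]$, and let $p=(-1,1)\in\Sigma$. The side $\tau=0$ is mapped into the arc $\{Y=1\}\cup\{X=-1\}$. Its image starts in $\{Y=1\}\setminus\{p\}$ and ends in $\{X=-1\}\setminus\{p\}$. This path is homotopic, with fixed endpoints, to the simple arc that joins them through $p$. The other three sides are mapped into $\Sigma\setminus\{p\}$, so together they are homotopic to the complementary arc. The boundary loop therefore has winding number $\pm1$. This is impossible, since $\Psi$ maps the whole rectangle continuously into $\Sigma$.
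\end{proof}

The second theorem describes these solutions when the surrogate is accurate. It applies to every monotone profile, so uniqueness is not needed.

\begin{theorem}[The anomalous exponent]\label{thm:asym}
Let $L=(36\pi)^{1/3}\eps^{-2/3}$. As $\eps\to0$, uniformly over all monotone profiles,
\[
\sup_{r\ge0}\big|G(r)-e^{-r^2/2}\big|=O(\eps),\qquad \lambda=\frac{\eps}{6\sqrt2}\big(1+O(\eps)\big),
\]
and
\begin{equation}\label{delta}
\delta=\frac{\sqrt3}\pi\,L\,e^{-3L/10}\big(1+O(\eps^{1/3})\big).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:asym}.
\end{proof}

\begin{remark}
In similarity variables a particle feels the inward friction $m/r^2$ and the outward drift $\lambda r$. They balance at $r\approx\sqrt L$, which is the top of a potential barrier of height about $3L/10$. Particles that diffuse over the barrier are left behind by the collapse. When the core has shrunk to radius $\ell$, its mass is proportional to $\ell^\delta$, so none of it remains at time $T$. The loss is very slow. For $\eps=10^{-2}$, the leading term of \eqref{delta} is about $1.5\times10^{-12}$.
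\end{remark}

\section{On the absence of condensation}\label{sec:morrey}

Because of their tails, the solutions \eqref{ansatz} have infinite total mass. We now show that the same loss of particles limits the concentration of every radial solution, including those of finite mass. For $0<\sigma<1$ and radial $f$, define the Morrey-type norm
\[
\|f\|_\sigma=\sup_{r>0}\frac{m(r)}{r^\sigma}=\sup_{r>0}\frac1{4\pi r^\sigma}\int_{|v|<r}f\,dv .
\]

\begin{theorem}[A universal bound on concentration]\label{thm:morrey}
There is an absolute constant $c_0>0$ with the following property. Let $\eps\in(0,1)$, and let
\[
K=\frac5{\theta^2\eps^{2/3}},\qquad 0<\sigma\le\sigma_0(\eps):=c_0\,\frac{\eps^2}K\,e^{-3K/10}.
\]
Let $f$ be a radial classical solution of \eqref{eq} on $[0,T)$ such that $\|f(t)\|_\sigma$ is bounded on compact time intervals. Then
\[
\|f(t)\|_\sigma\le2\|f(0)\|_\sigma\qquad\text{for all }t\in[0,T).
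\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:morrey}.
\end{proof}

Consider those $\sigma\in(0,1)$ for which an estimate $\|f(t)\|_\sigma\le C(\eps,\sigma)\|f(0)\|_\sigma$ holds for all radial classical solutions whose norm $\|f(t)\|_\sigma$ is locally bounded in time. Let $\sigma_*(\eps)$ be their supremum.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(i)] Let $f\not\equiv0$ be a radial, rapidly decaying classical solution on $[0,T)$. Then $T<\infty$, but no weak limit of $f(t)\,dv$ as $t\uparrow T$ has an atom.
\item[(ii)] We have $\sigma_0(\eps)\le\sigma_*(\eps)\le\delta$ for every monotone profile. In particular,
\[
\frac3{10}(36\pi)^{1/3}\le\liminf_{\eps\to0}\eps^{2/3}\log\frac1{\sigma_*}\le\limsup_{\eps\to0}\eps^{2/3}\log\frac1{\sigma_*}\le\frac32 ,
\]
and the constant on the left equals $1.4507\ldots$
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Proposition \ref{prop:life} gives $T<\infty$. Since $m(r)\le\min(\rho,\|f\|_{L^\infty}r^3)$, Theorem \ref{thm:morrey} applies and excludes an atom at the origin. A radial measure has no other atoms.

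(ii) For $\delta<\sigma<1$, the solution \eqref{ansatz} has $\|f(t)\|_\sigma=C(T-t)^{-(\sigma-\delta)/\alpha}$ with $0<C<\infty$. So $\sigma_*\le\delta$. The rest follows from Theorems \ref{thm:asym} and \ref{thm:morrey}.
\end{proof}

\begin{remark}[Connection between Theorems \ref{thm:asym} and \ref{thm:morrey}]
The gap between the two constants has a single source. The cooling rate is proportional to the Coulomb energy of the core. In Theorem \ref{thm:asym} the core is Maxwellian. In Theorem \ref{thm:morrey} nothing is known about its shape, so we use the least Coulomb energy at given mass and temperature, which is that of a uniform ball.
\end{remark}

\section{Conclusion}\label{sec:concl}
Small relative errors in $D$ and $F$ do not preserve the global regularity of the FPL equation, even though the surrogate keeps the divergence form. For the pair \eqref{pair}, rapidly decaying solutions break down within a time $O(1/\eps)$, and there is an exact self-similar collapse. For radial solutions, an exponentially small exponent separates collapse from condensation. These results concern a model error on the whole velocity space, not a particular trained network. They suggest that, for long times, the identity $F=\nabla\cdot D$ and the conservation of energy should be built into the surrogate.

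Several questions remain open. We have not proved that the monotone profile is unique, or that it attracts solutions of finite mass. We expect the left constant in Corollary \ref{cor}(ii) to be the true limit. We also do not know whether a nonradial solution can form an atom.

\appendix

\section{Proof of Theorem \ref{thm:asym}}\label{app:asym}

Take any sequence of monotone profiles with $\eps\to0$. It suffices to prove the estimates along a subsequence, with constants that may depend on it. Uniformity then follows by contradiction. We write $\langle r\rangle=1+r$.

\subsection*{Step 1: The limit is Maxwellian}
Since $\lambda<1/\alpha<\frac12$, we may assume that $(\lambda,\delta)\to(\lambda_0,\delta_0)$. Let $G_0$ solve \eqref{ivp} with parameters $(1,\lambda_0,\delta_0)$. On its interval of existence it is the locally smooth limit of the profiles. So it is nonincreasing, with $0\le G_0\le1$ and $B\ge0$. Then $A\ge E/(3r^3)$, so $G_0$ is global. Since $B\ge0$, we have $G_0\not\equiv1$, and the limiting value of $\tau$ is less than $1$. At a zero of $G_0$ we would have $G_0'=0$ and hence $\lambda_0\delta_0=0$. In that case $G_0$ cannot vanish. Thus $G_0>0$.

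Lemma \ref{lem:Z}(ii) now applies to $G_0$ with $\theta=1$. Since $Z$ is eventually positive, \eqref{Z} gives
\[
\frac{2w_\infty}{1-w_\infty}+\frac{5w_\infty}{2+w_\infty}<3,\qquad\text{that is,}\qquad w_\infty<\frac12 .
\]
Hence there are $R_1$ and $w_1<\frac12$ such that the profiles of the sequence eventually satisfy $w(R_1)\le w_1$. As $w$ decreases, $m\le Cr^{w_1}$ for $r\ge R_1$. Therefore
\[
I(\infty)=\int_0^\infty\frac{wm^2}{r^2}\,dr\le C .
\]
The integrand on the right of \eqref{energyG} is $s(w-\delta)m>0$, and $w\ge2$ on a fixed interval near $0$. Also $S<0$ for large $r$, by Lemma \ref{lem:tail}. So \eqref{energyG} yields
\begin{equation}\label{lam}
\lambda\le C\eps .
\end{equation}
Thus $\lambda_0=0$, and $G_0=e^{-r^2/2}$ by \eqref{explicit}. For this function $B=G_0$ and $r^3A=m$. In particular, $P(r)\to r^2$ for each fixed $r$.

\subsection*{Step 2: Decay}
For $1\le r\le\eps^{-1/4}$ and small $\eps$, we have $x/P=\lambda r^3/m\le\frac12$. Since $P$ increases and $P(10)\to100$, \eqref{system} gives
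\[
\dot w/w\le3-P/2\le-40\qquad(10\le r\le\eps^{-1/4}).
\]
So $w\le C\langle r\rangle^{-40}$ up to $\eps^{-1/4}$. By monotonicity, $w\le C\eps^{10}$ beyond that radius. Put $R_*=\eps^{-1/2}$. On $[0,R_*]$ we obtain
\begin{equation}\label{decay}
w\le C\langle r\rangle^{-20},\qquad C^{-1}\le\frac{m}{\min(r^3,1)}\le C,\qquad G\le C\langle r\rangle^{-23}.
\end{equation}
Moreover, $\delta<w(R_*)\le C\eps^{10}$.

\subsection*{Step 3: The local temperature}
Differentiating \eqref{energyG} and using \eqref{lam}, we find $|S'|\le C\eps r^4G$. At $R_*$, the inequality $\dot b<0$ gives $b<w/(1-w)$. Hence $|S(R_*)|\le CR_*^{-21}$ by \eqref{Sform}. We integrate $S'$ from $0$ when $r\le1$, and from $R_*$ when $r\ge1$. This gives
\[
|S(r)|\le C\eps\min(r^5,r^{-18})\qquad(r\le R_*).
\]
The function $\Theta=r^3A/m$ satisfies $\Theta(0)=1$ and $\Theta'=-r^2S/m^2$. It follows that
\begin{equation}\label{Theta}
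\Theta=1+O(\eps)\quad\text{uniformly on }[0,R_*].
\end{equation}
Multiplying \eqref{profile} by $r/m$, we get
\begin{equation}\label{Gode}
\theta\Theta\,G'+rG=\lambda r(w-\delta).
\end{equation}
By \eqref{lam}--\eqref{Theta}, $|G'+rG|\le C\eps\langle r\rangle^{-19}$ on $[0,R_*]$. Hence, on this interval,
\begin{equation}\label{close}
\big|G-e^{-r^2/2}\big|\le C\eps\int_0^re^{(s^2-r^2)/2}\langle s\rangle^{-19}ds\le C\eps\langle r\rangle^{-19}.
\end{equation}
Since $G$ is positive and decreasing, this proves the first assertion of the theorem.

\subsection*{Step 4: The cooling rate}
Let $m_\infty=\int_0^\infty r^2e^{-r^2/2}dr=\sqrt{\pi/2}$. For the Maxwellian, $E(\infty)=3m_\infty$ and $I(\infty)=\int_0^\infty r^2e^{-r^2}dr=\sqrt\pi/4$. Evaluate \eqref{energyG} at $R_*$, using \eqref{close} and the bounds on $\delta$ and $S(R_*)$. The result is
\[
\eps\big(\sqrt\pi/4+O(\eps)\big)=\lambda\big(3m_\infty+O(\eps)\big).
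\]
This is the asserted formula for $\lambda$. Since $L^{3/2}=6\sqrt\pi/\eps$, it can be written as
\begin{equation}\label{lamL}
\lambda=m_\infty L^{-3/2}\big(1+O(\eps)\big).
\end{equation}

\subsection*{Step 5: The escape rate}
Define
\[
U(r)=\int_0^r\frac s{\theta\Theta}\Big(1-\frac{\lambda s^3}m\Big)ds,\qquad V(y)=\frac{y^2}2-\frac{y^5}5 .
\]
Then \eqref{Gode} integrates exactly to
\begin{equation}\label{exact}
G(r)e^{U(r)}=1-\lambda\delta\int_0^r\frac{se^{U(s)}}{\theta\Theta}\,ds .
\end{equation}
Let $r\le2\sqrt L$, which is less than $R_*$ for small $\eps$. By \eqref{decay} and \eqref{close},
\[
\int_0^rs^4\Big|\frac1m-\frac1{m_\infty}\Big|ds\le C(1+\eps r^5).
\]
Together with \eqref{Theta} and \eqref{lamL}, this gives
\[
U(r)=LV\big(r/\sqrt L\big)+O\big(\eps+\eps r^2+\eps^2r^5\big)=LV\big(r/\sqrt L\big)+O(\eps^{1/3}).
\]
Take $r=2\sqrt L$ in \eqref{exact}. Since $G\le1$ and $V(2)<-4$, the left side is $O(e^{-4L})$. Therefore
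\[
\lambda\delta\,L\int_0^2ye^{LV(y)}dy=1+O(\eps^{1/3}).
\]
On $[0,2]$, $V$ has its only maximum at $y=1$, with $V(1)=\frac3{10}$ and $V''(1)=-3$. By Laplace's method, the integral equals $\sqrt{2\pi/(3L)}\,e^{3L/10}(1+O(L^{-1}))$. Inserting \eqref{lamL} gives \eqref{delta}. \qed

\section{Proof of Theorem \ref{thm:morrey}}\label{app:morrey}

We argue by contradiction. If the norm doubles, then a core has kept almost all of its mass over a long range of scales. Such a core cannot be too cold, or it would have collapsed earlier. A warm core, however, loses mass over the barrier.

\subsection*{Constants and normalization}
Put
\[
\ell_0=e^{14K},\qquad \bar m=(3\ell_0)^\sigma,\qquad \eta=2(\bar m-1+\sigma),\qquad \kappa=c_1\eps^2 .
\]
Here $c_1\le\frac14$ is an absolute constant that will be fixed in Step 2. Below, $C$ denotes absolute constants independent of $c_0$ and $c_1$. Since $K\ge5$, we have $\eta\le CK\sigma\le Cc_0\eps^2e^{-3K/10}$ for $c_0\le1$. Once $c_1$ is fixed, we can therefore choose $c_0$ so that
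\begin{equation}\label{const}
\sigma\le\frac12,\qquad \bar m\le2,\qquad \eta\le\frac1K,\qquad \eta<\frac\kappa{60}\,e^{-3K/10}.
\end{equation}

Suppose that $N=\sup_{t\le T'}\|f(t)\|_\sigma>2\|f(0)\|_\sigma$ for some $T'<T$. Choose $t_0\le T'$ and $r_0>0$ with $m(t_0,r_0)\ge(1-\sigma)Nr_0^\sigma$. After a time translation and the two scalings, we have a solution on an interval $[-t_1,0]$ such that
\begin{equation}\label{norm}
m(t,r)\le r^\sigma,\qquad m(0,1)\ge1-\sigma,\qquad m(-t_1,r)\le r^\sigma/2 .
\end{equation}
Let $u=\bar m-m$. This function is nonincreasing in $r$, it is nonnegative for $r\le3\ell_0$, and $u(0,1)\le\eta/2$. In the variable $\xi=r^3$, \eqref{meq} becomes
\begin{equation}\label{ueq}
u_t=9\theta r^4A\,u_{\xi\xi}+3m\,u_\xi .
\end{equation}

\subsection*{Step 1: The mass was already present}
We claim that
\begin{equation}\label{persist}
u(t,2\ell)\le\eta\qquad\text{if }1\le\ell\le\ell_0,\quad t\in[-t_1,0],\quad 3|t|\le\ell^3 .
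\end{equation}
For $t\le t'\le0$ and $0\le\xi\le8\ell^3$, consider the function
\[
u(t,2\ell)\Big(1-\frac{\xi+6(t'-t)}{8\ell^3}\Big).
\]
It is affine in $\xi$, and $3m\le6$. So it is a subsolution of \eqref{ueq}, regarded as a linear equation. It lies below $u$ on the parabolic boundary, and hence everywhere by the weak maximum principle. At $t'=0$ and $\xi=1$, the bracket is at least $\frac58$. This proves \eqref{persist}.

By \eqref{norm}, $u(-t_1,2\ell_0)\ge\frac12>\eta$. So \eqref{persist} forces $3t_1>\ell_0^3$. From now on we write $\ell=(3|t|)^{1/3}$, and consider the times $t$ for which $1\le\ell\le\ell_0$.

\subsection*{Step 2: The core is warm}
We claim that
\begin{equation}\label{warm}
\theta A(t,r)\ge\frac{\ell^2}{Kr^3}\qquad\text{whenever }r\le3\ell\text{ and }u(t,r)\le\kappa .
\end{equation}
Fix $t$ and put $R=2\ell$. For $t'\in[t,0]$ define
\[
H(t')=2\int_0^Rr\,u(t',r)\,dr=R^2u(t',R)+E(t',R).
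\]
By \eqref{persist}, $m(t',R)\ge\bar m-\eta\ge1-\eta$. In particular, $0<E(t',R)\le H\le2R^2$. By \eqref{meq} and \eqref{energy},
\[
H'=-2\theta S(R)-2\eps I(R)\le4B(R)-2\eps I(R).
\]
For the first term, \eqref{norm} and \eqref{const} give
\[
B(R)=\int_R^\infty\frac{m(r)-m(R)}{r^2}\,dr\le\frac1R\Big(\frac{\bar m}{1-\sigma}-\bar m+\eta\Big)\le\frac{3\eta}R .
\]
For the second term, H\"older's inequality for the measure $dm=r^2f\,dr$ gives
\[
\frac35\,m(R)^{5/3}=\int_0^R\Big(\frac mr\Big)^{2/3}(r^2)^{1/3}\,dm\le I(R)^{2/3}E(R)^{1/3}.
\]
Thus $I(R)H^{1/2}\ge(3/5)^{3/2}(1-\eta)^{5/2}$, and
\[
(H^{3/2})'\le-3(3/5)^{3/2}\eps+C\eta .
\]
We integrate over $[t,0]$, which has length $\ell^3/3$. Since $H(0)\ge0$ and $\eta\le c_1\eps^2$, we find
\[
H(t)\ge\tfrac35\,\eps^{2/3}\ell^2(1-Cc_1\eps).
\]

Now suppose that $u(t,r)\le\kappa$. If $r\le R$, then $E(R)-E(r)\le R^2(u(r)-u(R))$. If $r\ge R$, then $E(r)\ge E(R)$ and $u(R)\le\eta\le\kappa$. In both cases $E(t,r)\ge H(t)-R^2\kappa$. Therefore
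\[
r^3A\ge\tfrac13E(t,r)\ge\tfrac15\,\eps^{2/3}\ell^2(1-Cc_1\eps).
\]
We fix $c_1$ so that $Cc_1\le1$ in this inequality. The last factor is then at least $\theta$, and \eqref{warm} follows.

\subsection*{Step 3: A warm core loses mass}
Use the variables
\[
s=\log(\ell_0/\ell)\in[0,14K],\qquad y=r/\ell\in[0,3],\qquad z=y^3 .
\]
By \eqref{ueq} and \eqref{warm},
\begin{equation}\label{useq}
u_s=\mathcal A\,u_{zz}+3(m-z)u_z,\qquad\text{with }\mathcal A=9\theta\ell y^4A\ge\frac{9y}K\text{ wherever }u\le\kappa .
\end{equation}
With $V(y)=y^2/2-y^5/5$ as before, define for $s>0$
\[
p=\frac{14K}s\ge1,\qquad \phi=KV(\min(y,1))+py^2,\qquad \underline u=\kappa\big(e^{-\phi}-e^{-3K/10-9}\big).
\]
The function $\phi$ is $C^1$ for $y>0$, and
\[
\phi_z=\frac g{3y}\quad\text{with }g=K(1-z)_++2p,\qquad\qquad \phi_s=-\frac{p^2y^2}{14K}.
\]
In particular, $\phi$ is concave in $z$. By \eqref{const}, $m-1\le\eta\le p/K$, so $g/K-m+z\ge p/K$. Since $y^3<28$, it follows that
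\begin{equation}\label{strict}
\frac{9y}K\phi_z^2-3(m-z)\phi_z=\frac gy\Big(\frac gK-m+z\Big)\ge\frac{2p^2}{Ky}>-\phi_s .
\end{equation}

Because $f$ is bounded and $\bar m\ge1$, there is $y_0\in(0,1)$ such that $u>\kappa$ at $y=y_0$ for all $s\in[0,14K]$. On $[0,14K]\times[y_0,3]$, the function $\underline u$ extends continuously to $s=0$, where it is negative. It is at most $\kappa$ everywhere, and it is nonpositive at $y=3$. So $u\ge\underline u$ on the parabolic boundary.

Suppose that $u-\underline u$ has a negative minimum on this rectangle. At the minimum point, $u<\kappa$ and $u_s\le-\kappa\phi_se^{-\phi}$. By concavity, $\phi$ lies below its tangent line in $z$ at that point. Comparing $u$ with the exponential of minus this tangent line gives
\[
u_z=-\kappa\phi_ze^{-\phi},\qquad u_{zz}\ge\kappa\phi_z^2e^{-\phi}.
\]
Then \eqref{useq} and \eqref{strict} give $u_s>-\kappa\phi_se^{-\phi}$, a contradiction. Hence $u\ge\underline u$ on the rectangle.

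Finally, take $s=14K$ and $y=2$, so that $\ell=p=1$, $t=-\frac13$ and $r=2$. We obtain
\[
u(-\tfrac13,2)\ge\kappa e^{-3K/10}\big(e^{-4}-e^{-9}\big)>\frac\kappa{60}\,e^{-3K/10}>\eta .
\]
This contradicts \eqref{persist} and proves the theorem. \qed

\end{document}
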